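# Compressing Voxel Data Near the Box Rate is Easy in Three Dimensions and, Unless NP ⊆ BPP, Hard in Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of $N$ energy values on a $k$-dimensional voxel grid can be compressed, up to a given error at each voxel, by covering the grid with boxes and storing one value per box. We call the length of the shortest such codeword the *box rate*. We ask how close an efficient compressor can get to the box rate when it may choose its own format.

The answer changes between three and four dimensions. For $k\le 3$ we give a deterministic polynomial time encoder and decoder that come within a factor $O(\log\log N)$ of the box rate. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm that outputs a box cover can do this for $k=3$.

For fixed $k\ge4$ we show, under the same assumption, that no polynomial time encoder comes within a factor $(\log N)^{\theta_k-\eta}$ of the box rate. Here $\eta>0$ is any constant and $\theta_k=1-2/(\lfloor k/2\rfloor+1)\ge 1/3$. This holds for every decoder, computable or not. Since $\theta_k\to1$, the logarithmic guarantee of greedy box covering is nearly optimal among all efficient compressors in large fixed dimension.

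## 1 Introduction

Rate-distortion theory [Sha59] asks how many bits are needed to describe data up to a prescribed error. Zhang [Zha25] studied the computational side of this question for voxel data with an error bound at every voxel. He considered two decoders. The first is a universal Turing machine, for which he studied undecidability. The second paints a list of boxes, for which he gave NP-hardness and APX-hardness results.

Neither kind of result says whether the data can be compressed well in polynomial time. A universal machine is an unrealistic benchmark. Hardness for boxes only constrains encoders that must output boxes, and a designer can always change the format.

We therefore keep boxes as the *benchmark* and let the *format* be arbitrary. If the data has a short description by boxes, can we efficiently find a comparably short description of any kind?

### 1.1 Voxel Data and Box Covers

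Let $G=[n_1]\times\cdots\times[n_k]$ be a grid of $N\ge4$ voxels, with $k$ fixed, and put $L=\lceil\log N\rceil$. In [Zha25] each voxel $p$ carries a vector $X_p\in\mathbb R^D$, and distortion is measured through an energy function $f$. We work directly with the **energy array** $A(p)=f(X_p)$. Its entries and the error bound $\varepsilon\ge 0$ are rational numbers of at most $v$ bits each.

**Definition 1.** A **reconstruction** of $A$ is an array $\hat A$ with $|\hat A(p)-A(p)|\le\varepsilon$ for all $p\in G$. A **box** is a product of integer intervals. A box in $G$ is **valid** if any two entries of $A$ in it differ by at most $2\varepsilon$. Let $s(A)$ be the least number of valid boxes, possibly overlapping, that cover $G$. The **box rate** is
$$B(A)=s(A)\,(2L+v).$$

This pays for two corners and one value per box. Up to a constant factor and the header, it is the optimal codeword size of [Zha25].

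**Remark 1.** In [Zha25] the values are stored at a slightly smaller tolerance $\varepsilon^*$, and a separate step turns each value into a vector. Our algorithm works at any tolerance and reconstructs energies, so it does not address that step. Our hard arrays have entries in $\{0,2,4\}$ and $\varepsilon=3/2$. They are instances in the sense of [Zha25] with $D=2$: take $X_p=(A(p),\text{index of }p)$ and $f(x_1,x_2)=x_1/2$, with error bound $3/4$.

### 1.2 Preliminaries

Logarithms are in base 2. We write $y\preceq\alpha$ if the string $y$ is a prefix of $\alpha$. A set of vertices of a hypergraph is **independent** if it contains no hyperedge, and **hitting** if it meets every hyperedge. A family of colorings $V\to\{0,1\}$ **shatters** $I\subseteq V$ if it induces every coloring of $I$. We use two standard facts.

- **Pajor's lemma** [Paj85]. A family $\mathcal F$ of colorings shatters at least $|\mathcal F|$ sets.
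- **Shearer's inequality** [CGFS86]. Let $\mathbf I$ be a random subset of $V$. If a distribution on sets $S\subseteq V$ includes each element with probability $\pi$, then $\pi\,\mathsf H(\mathbf I)\le\mathbb E_S\,\mathsf H(\mathbf I\cap S)$, where $\mathsf H$ is entropy.

### 1.3 Compression at the Box Rate

A **decoder** is any partial function $\mathcal D$ from bit strings to arrays. Let $\mathrm{rate}_{\mathcal D}(A)$ be the least length of a string that $\mathcal D$ maps to a reconstruction of $A$. When $\mathcal D$ is a universal machine, this is the least Kolmogorov complexity of a reconstruction.

> **Problem 1 (Compression at the box rate).** Find a decoder $\mathcal D$ and an encoder $\mathcal C$, with $\mathcal C$ running in time polynomial in $N$ and $v$, such that for every input $(A,\varepsilon)$:
> 1. $\mathcal D(\mathcal C(A,\varepsilon))$ is a reconstruction of $A$;
> 2. $\mathcal C(A,\varepsilon)$ has at most $r(N)\cdot B(A)$ bits.
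>
> We call $r$ the **ratio** of the scheme.

There are at most $N^2$ boxes, so greedy set cover has ratio $O(\log N)$. We know of no better earlier bound for general arrays with $k\ge2$. The related problem of covering one rectilinear polygon by rectangles has an $O(\sqrt{\log n})$-approximation for $n$ vertices [KR03], and has no PTAS unless $\mathrm P=\mathrm{NP}$ [BD97].

The closest earlier work on arbitrary decoders is that of Hirahara [Hir22]. He proved that learning short programs, and computing the time-bounded Kolmogorov complexity of partial strings, are NP-hard under randomized reductions. We borrow his idea of attaching independent random bits to the sets of a covering problem. His short descriptions are programs that undo a secret sharing scheme. Ours must be plain lists of boxes in a fixed dimension, and every box costs $\Theta(\log N)$ bits.

## 2 Outline of Main Results

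Our first result is an algorithm for images and volumes. It is shown in Section 3.

**Theorem 1.** *For $k\le3$ there are a deterministic polynomial time encoder and decoder whose codewords have*
$$O\big(s(A)\,(\log N\log\log N+v)\big)$$
*bits. In particular, the ratio is $O(\log\log N)$.*

Our second result says that no choice of format gives such a ratio in higher dimension. It is shown in Sections 4 and 5.

**Theorem 2.** *Fix $k\ge4$ and $\eta>0$, and let $\theta_k=1-2/(\lfloor k/2\rfloor+1)$. There is a randomized polynomial time reduction that maps each sufficiently large 3-CNF formula to a number $K$ and a $k$-dimensional array $A$ with entries in $\{0,2,4\}$, such that for $\varepsilon=3/2$:*

1. *If the formula is satisfiable, then $B(A)<K/(\log N)^{\theta_k-\eta}$ with probability at least $0.9$.*
2. *If it is unsatisfiable, then for every fixed decoder $\mathcal D$ we have $\mathrm{rate}_{\mathcal D}(A)\ge K$ with probability at least $0.9$.*

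Taking $\mathcal D$ universal connects the two decoders of [Zha25]. It is hard to distinguish arrays with a short box codeword from arrays whose every reconstruction has high Kolmogorov complexity.

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no scheme for Problem 1 in a fixed dimension $k\ge4$ has ratio $(\log N)^{\theta_k-\eta}$ for any constant $\eta>0$.*

*Proof.* Run the encoder on $A$, and declare the formula satisfiable if the codeword has fewer than $K$ bits. ∎

The same construction shows that the change of format in Theorem 1 is necessary. This is shown in Section 6.

**Theorem 3.** *Let $k=3$ and fix $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm always finds a cover by at most $(\log N)^{1/2-\eta}s(A)$ valid boxes.*

We do not determine whether a constant ratio is possible for $k=2,3$, or the exact exponent for a fixed $k\ge4$. Our lower bounds use a positive error bound and say nothing about lossless compression.

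## 3 Compressing is Easy for $k\le3$

We may assume $k=3$ by adding axes of length one. Write $s=s(A)$.

Greedy covering uses $O(sL)$ boxes and spends $\Theta(L)$ bits on the corners of each. We also use $O(sL)$ boxes, but we never send their corners. We send only $O(s)$ voxels, together with short names of boxes that contain them. This is a sample compression scheme with side information, in the spirit of [LW86].

### 3.1 Covering Every Voxel Many Times

The first step is a standard reweighting argument; compare [BG95].

**Lemma 1.** *In polynomial time we can find $15L$ families, called **layers**, of at most $2s$ valid boxes each, such that every voxel is covered in at least $9L$ layers.*

*Proof.* Give each voxel weight 1. To build a layer, repeatedly add a valid box that covers the most weight not yet covered in this layer. Stop when at most a quarter of the total weight is uncovered. Each step covers at least a $1/s$ fraction of what remains, so $2s$ steps suffice. Then halve the weights of the covered voxels.

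Each layer multiplies the total weight by at most $5/8$. If a voxel is covered in $c$ layers, then $2^{-c}\le N(5/8)^{15L}\le2^{L-10L}$. ∎

### 3.2 Boxes can be Cut into Pieces with Short Names

A **dyadic interval** has the form $\{j2^i+1,\dots,(j+1)2^i\}$ with $0\le i\le L$. A **dyadic box** is a product of three dyadic intervals. Its **type** is its triple of exponents $i$. A dyadic box is determined by its type and any one of its voxels.

An **anchor** is a pair $(\Delta,o)$, where $\Delta$ is a dyadic box and $o\in\{-,+\}^3$ selects a corner voxel of $\Delta$. A box is **anchored** at $(\Delta,o)$ if it lies in $\Delta$ and contains that corner.

Every box splits into at most eight disjoint anchored boxes. Indeed, a one-point interval is dyadic. A longer interval meets the two halves of the smallest dyadic interval containing it in a suffix and a prefix.

**Lemma 2.** *In polynomial time, any $m$ boxes can be replaced by $O(m)$ boxes, called **pieces**, with the same union and with the following properties.*

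1. *Each piece lies inside one of the original boxes.*
2. *Each piece has a **key**, and distinct pieces have distinct keys.*
3. *Each piece has a **name** of $O(\log L)$ bits. The name and any one voxel of the piece determine its key.*

*Proof.* Split the boxes into anchored boxes and group these by anchor. We partition the union of each group into linearly many boxes. This decomposition is known (see [KRSV08]), and we recall it.

After a reflection and a translation, a group consists of boxes $[a_i]\times[b_i]\times[c_i]$ with $c_1\ge\dots\ge c_g$. Insert their bases $[a_i]\times[b_i]$ in this order. The union of the inserted bases is the region under a nonincreasing function $h$. Store $h$ as a list of steps, starting from one step of height zero.

When base $i$ is inserted, the set $\{x\le a_i:h(x)<b_i\}$ consists of consecutive whole steps and at most one part of a step. For each such step or part $J$, output
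$$J\times\{h(J)+1,\dots,b_i\}\times[c_i].$$
Then replace these steps and parts, if there are any, by one step of height $b_i$.

At most $g+1$ steps are ever created, so there are at most $2g+1$ outputs. Their bases are disjoint. They cover the union of the group, because its height above a point is $c_i$ for the first base $i$ containing that point.

Now split each output into anchored boxes again. These are the pieces. A piece from the group $(\Delta,o)$ with new anchor $(\Delta',o')$ gets the key $(\Delta,o,\Delta',o')$. Pieces with the same key come from the same group and share a corner voxel. The pieces of one group are disjoint, so the keys are distinct.

The name consists of $o$, $o'$ and the types of $\Delta$ and $\Delta'$. Any voxel of the piece lies in both dyadic boxes, so together with the name it determines them. ∎

This lemma is the only place where we use $k\le3$.

### 3.3 A Compression Algorithm

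Apply Lemma 2 to each layer, and add the layer number to every name and key. We obtain $O(sL)$ valid pieces, and each voxel lies in at least $9L$ of them. We use the seven functions
$$p_1,\quad -p_1,\quad p_2,\quad -p_2,\quad p_3,\quad -p_3,\quad A(p)\tag{1}$$
of a voxel $p$.

> **Algorithm 1: Encoder.** Write a header with the grid size, $v$ and $\varepsilon$. Then make one sweep for each function $\varphi$ in (1):
> 1. Declare every piece unused.
> 2. Visit the voxels $p$ in nonincreasing order of $\varphi(p)$. If at least $L$ unused pieces contain $p$, write a **record** consisting of $p$, $A(p)$ and the names of all these pieces. Declare them used.

We call $p$ a **witness** of each piece named in its record.

> **Algorithm 2: Decoder.**
> 1. Compute the key of each name in each record, and group the witnesses by key.
> 2. For each group $W$, form the bounding box of $W$ and give it the value $\max_{q\in W}A(q)-\varepsilon$.
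> 3. Let $\hat A(p)$ be the largest value of a bounding box containing $p$.

*Proof of Theorem 1.*

**Correctness:** Each bounding box lies inside its piece, which is valid. If it contains $p$, all its witnesses $q$ satisfy $A(q)\le A(p)+2\varepsilon$. Its value is therefore at most $A(p)+\varepsilon$.

For the other direction, consider the sweep for $\varphi$ just after $p$ is visited. Fewer than $L$ pieces containing $p$ are unused. Every other piece containing $p$ has a witness $q$ with $\varphi(q)\ge\varphi(p)$.

Since $9L>7L$, some piece containing $p$ has such a witness for each of the seven functions. The first six witnesses place $p$ in its bounding box. The seventh makes its value at least $A(p)-\varepsilon$. Thus $\hat A$ is a reconstruction.

**Size:** A sweep names each piece at most once, and each record names at least $L$ pieces. So there are $O(s)$ records and $O(sL)$ names in all. They take $O(s(L+v)+sL\log L)$ bits.

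**Complexity:** There are polynomially many voxels and pieces, so both algorithms run in polynomial time. ∎

## 4 A Hard Hypergraph

**Proof Outline:** We prove Theorem 2 in three steps.

1. In this section we build a hypergraph whose vertices are described by prefixes of strings, so that they fit on a fixed number of axes. It has a small hitting set if the formula is satisfiable, and few independent sets otherwise.
2. In Section 5 we color the vertices at random many times. A voxel shows the color of a hyperedge when that hyperedge is monochromatic. If there are few independent sets, every codeword must be as long as a constant fraction of the random bits.
3. If there is a small hitting set, it suffices to store its colors. In four dimensions a single box can store many such bits, which offsets most of its cost.

The prefix structure follows the rectangles of Pach and Tardos [PT13]. Using subsets of labels as vertices follows [DGKR05].

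### 4.1 Label Cover

Fix an integer $t\ge1$ and a constant $0<\delta\le1/10$. Let $n$ be the size of the formula, assumed sufficiently large, and put $\ell=\log n$.

> **Problem 2 (Label Cover).**
>
> **Input:** A bipartite multigraph with sides $U,U'$ of equal size, a positive distribution $\mu$ on its edges with uniform marginals, an alphabet $\Sigma=\mathbb F_2^\lambda$, and a nonempty relation $\Pi_e\subseteq\Sigma^2$ for each edge $e$.
>
> **Output:** The **value**, which is the largest $\mu$-measure of edges whose relations are satisfied by a labeling $U\cup U'\to\Sigma$.

**Proposition 1** ([MR10, DS14]). *There is a polynomial time reduction from 3-SAT to Label Cover with $\lambda=\Theta(\ell^\delta)$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\ell^{-3}$.*

Appendix A.1 derives this form from the cited results. Set
$$\gamma=\frac1{200},\qquad d=2\left\lceil\ell^{(1-2\delta)/(t+1)}\right\rceil,\qquad R=d^t.$$
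Let $\rho$ be the largest power of two with $4\rho\lambda\le\gamma R$. Then
$$\rho=\Theta(d^t/\ell^\delta),\qquad 2\le\rho\le\ell.\tag{2}$$

### 4.2 Sites, Cells and Marks

**Marks.** A **mark** $\zeta$ consists of an affine map $\Sigma\to\mathbb F_2^{\log\rho}$ and a number in $\{0,1,2,3\}$. It is **blank** if the number is 0. Let $S(\zeta)\subseteq\Sigma$ be empty for a blank mark, and the zero set of the map otherwise. For a uniformly random nonblank mark, the events $a\in S(\zeta)$ are pairwise independent and have probability $1/\rho$.

Let $Z$ be the set of marks, and put
$$\tau=\frac{\gamma^{R+1}}{R\,|Z|^{2R}},\qquad b=\lceil\tau^{-5}\rceil.$$
We have $2|Z|^2\tau\le\min(\gamma,1/\rho)$. Since $\log|Z|=O(\ell^\delta\log\ell)$, we also have
$$d\log b=O(d^{t+1}\ell^\delta\log\ell)=O(\ell).\tag{3}$$

**Sites.** A **site** is a pair $\xi=(e,x)$. Here $e$ is an edge with endpoints $u\in U$ and $u'\in U'$. The list $x$ consists of digits $x^h_i,\bar x^h_i\in[b]$ for $h\in[t]$ and $i\in[d]$. By (3) there are $n^{O(1)}$ sites.

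**Cells.** A **shape** is a vector $\sigma\in[d]^t$, so there are $R$ shapes. The shape $\sigma$ **sees** the digits $x^h_i$ with $i\le\sigma_h$ and the digits $\bar x^h_i$ with $i\ge\sigma_h$. It is **left** if $\sigma_1>d/2$, and **right** otherwise.

The **cell** $c_\sigma(\xi)$ consists of $\sigma$, the values of the digits seen by $\sigma$, and an **owner**. The owner is $u$ for a left shape and $u'$ for a right shape. Let $V$ be the set of all cells. The **tip** of $c_\sigma(\xi)$ is
$$(x^h_{\sigma_h},\bar x^h_{\sigma_h})_{h\in[t]}\in P:=[b]^{2t}.$$

**Observation 1.** *If $\sigma'\ne\sigma$, then $\sigma'$ fails to see some digit of the tip of $\sigma$.*

Indeed, it misses $x^h_{\sigma_h}$ if $\sigma'_h<\sigma_h$, and $\bar x^h_{\sigma_h}$ if $\sigma'_h>\sigma_h$.

**Hyperedges.** Choose a uniformly random table $z:P\to Z$. The mark $z(c)$ of a cell $c$ is the entry of the table at its tip. The cell is **active** if its mark is not blank.

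A vector of marks $(\zeta_\sigma)_\sigma$ **blocks** $e$ if every $(a,a')\in\Pi_e$ has $a\in S(\zeta_\sigma)$ for some left $\sigma$, or $a'\in S(\zeta_\sigma)$ for some right $\sigma$. A site $(e,x)$ is **essential** if the marks of its $R$ cells block $e$.

The hypergraph $\mathcal H$ has vertex set $V$. Each essential site contributes one hyperedge, consisting of its active cells. This hyperedge is nonempty because $\Pi_e$ is nonempty. Given $z$, we can construct $\mathcal H$ in polynomial time.

### 4.3 A Random Table is Regular

The marks at a site are fixed by the table. We would like to reason as if we could choose them freely, and the following property permits this.

A **test** is a product $\psi_1\cdots\psi_{2t}$ of functions $P\to[0,1]$, where $\psi_j$ does not depend on coordinate $j$.

**Definition 2.** The table $z$ is **regular** if for every mark $\zeta$ and every $Y\subseteq P$ there is a function $g:P\to[0,1]$ such that
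$$\Big|\,\mathbb E_P\Big[\Big(1_Y\cdot1_{z=\zeta}-\frac g{|Z|}\Big)\psi\Big]\Big|\le\tau\quad\text{for every test }\psi,$$
and if $g\equiv1$ can be used when $Y=P$.

In a regular table every mark has frequency at most $1/|Z|+\tau$.

**Lemma 3.** *The random table is regular with probability at least $0.99$.*

This is a dense model statement in the style of [RTTV08, Gow10, CG16]. We prove it with our parameters in Appendix A.2.

### 4.4 A Small Hitting Set or Few Independent Sets

**Lemma 4.** *Let $z$ be regular.*

1. *If the formula is satisfiable, then $\mathcal H$ has a hitting set of at most $2|V|/\rho$ active cells.*
2. *If it is unsatisfiable, then $\mathcal H$ has at most $2^{(1-\gamma)|V|}$ independent sets. In particular, every hitting set has at least $\gamma|V|$ cells.*

*Proof.* For part 1, fix a satisfying labeling. Take the cells $c$ for which $S(z(c))$ contains the label of the owner. They are active, and by the definition of blocking they form a hitting set. By regularity, they make up at most a $1/\rho+|Z|\tau\le2/\rho$ fraction of $V$.

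For part 2, draw $e$ from $\mu$. Independently and uniformly, draw $x$, a left shape $\sigma$ and a right shape $\sigma'$. Put $\mathbf c=c_\sigma(e,x)$ and $\mathbf c'=c_{\sigma'}(e,x)$. We first show that every independent set $I$ satisfies
$$\Pr[\mathbf c\text{ and }\mathbf c'\text{ are both active and both in }I]\le6\gamma.\tag{4}$$

**Replacing the table by a model:** Let $\nu(c,\zeta)=1$ if $z(c)=\zeta$ and either $c\in I$ or $\zeta$ is blank. Otherwise let $\nu(c,\zeta)=0$.

The cells that agree in shape, owner and all digits outside the tip are indexed by $P$. Apply Definition 2 to each such class and each mark. We get numbers $g(c,\zeta)\in[0,1]$, equal to 1 for blank $\zeta$.

Write $c_\sigma=c_\sigma(e,x)$. For every edge $e$, every set $J$ of shapes and all marks $\zeta_\sigma$, we claim that
$$\Big|\,\mathbb E_x\prod_{\sigma\in J}\nu(c_\sigma,\zeta_\sigma)-\mathbb E_x\prod_{\sigma\in J}\frac{g(c_\sigma,\zeta_\sigma)}{|Z|}\Big|\le|J|\,\tau.\tag{5}$$
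To see this, exchange the factors one at a time. When exchanging factor $\sigma$, fix all digits outside its tip. By Observation 1, the product of the other factors is a test. The exchange therefore changes the expectation by at most $\tau$.

Call a mark $\zeta$ **allowed** at $c$ if $g(c,\zeta)\ge\gamma$. Blank marks are always allowed. Call a site $(e,x)$ **bad** if some choice of allowed marks at its cells blocks $e$.

Take $J$ to be all shapes, and fix a vector that blocks $e$. The first product in (5) is identically zero, since otherwise $I$ would contain a hyperedge. By Markov's inequality, all marks of this vector are allowed for at most an $R\tau|Z|^R\gamma^{-R}$ fraction of the $x$. Summing over at most $|Z|^R$ vectors gives
$$\Pr_{e,x}[(e,x)\text{ is bad}]\le\gamma.\tag{6}$$

**Decoding short lists of labels:** Put $\bar g(c)=|Z|^{-1}\sum_{\zeta\text{ nonblank}}g(c,\zeta)$. A vertex $w\in U\cup U'$ and a digit list $x$ determine $R/2$ cells owned by $w$. Let $g_w(x)$ be the average of $\bar g$ over these cells. Call $(w,x)$ **heavy** if $g_w(x)\ge3\gamma$.

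Suppose $(w,x)$ is heavy. Then at least $\gamma R/2\ge2\rho\lambda$ of its cells have $\bar g\ge2\gamma$. At each of these, at least a $\gamma$ fraction of the nonblank marks is allowed.

Go through these cells, starting with $Y=\Sigma$. As long as $|Y|>4\rho/\gamma$, Chebyshev's inequality gives
$$\Pr_{\zeta\text{ nonblank}}\Big[\,|S(\zeta)\cap Y|<\frac{|Y|}{2\rho}\Big]\le\frac{4\rho}{|Y|}<\gamma.$$
So at the next cell we can choose an allowed mark whose set contains at least a $1/(2\rho)$ fraction of $Y$. Remove that set from $Y$.

Since $2^\lambda(1-1/(2\rho))^{2\rho\lambda}<1$, this process reaches a list $Y_w(x)$ of at most $4\rho/\gamma$ labels. Choose blank marks at all other cells of $(w,x)$.

Now suppose $(e,x)$ is not bad, and both $(u,x)$ and $(u',x)$ are heavy. The chosen marks do not block $e$, so $\Pi_e$ meets $Y_u(x)\times Y_{u'}(x)$.

For fixed $x$, give each vertex with a nonempty list a random label from that list. Each edge as above is satisfied with probability at least $(\gamma/(4\rho))^2$. These edges therefore have measure at most $\ell^{-3}(4\rho/\gamma)^2$, which is at most $\gamma$ by (2).

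Together with (6), both endpoints are heavy with probability at most $2\gamma$. Hence $\mathbb E_{e,x}[g_u(x)g_{u'}(x)]\le5\gamma$. Apply (5) with $J=\{\sigma,\sigma'\}$, sum over pairs of nonblank marks, and average. The probability in (4) is at most $5\gamma+2|Z|^2\tau\le6\gamma$.

**Counting independent sets:** Let $\mathbf I$ be a uniformly random independent set, and put $q(c,c')=\Pr[c,c'\in\mathbf I]$.

The cell $\mathbf c$ is uniform among the left cells, and $\mathbf c'$ is uniform among the right cells. Each is inactive with probability at most $1/4+\gamma$. So both are active with probability at least $1/2-2\gamma$.

By (4) and Markov's inequality, the probability that both are active and $q(\mathbf c,\mathbf c')>1/8$ is at most $48\gamma$. Thus $q(\mathbf c,\mathbf c')\le1/8$ with probability at least $1/2-50\gamma=1/4$.

For such a pair, one of the four values of $\mathbf I\cap\{c,c'\}$ has probability at most $1/8$. Its entropy is then at most $\frac18\log8+\frac78\log\frac{24}7<1.94$. Every cell lies in the random pair with probability $2/|V|$. Shearer's inequality gives
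$$\frac2{|V|}\,\mathsf H(\mathbf I)\le\frac14\cdot1.94+\frac34\cdot2<2(1-\gamma).$$
This proves the count. The last claim follows because every subset of the complement of a hitting set is independent. ∎

## 5 Compressing is Hard for $k\ge4$

Use Section 4 with $t=\lfloor k/2\rfloor$ and $\delta=\min(\eta/4,1/10)$. Note that $\theta_k=(t-1)/(t+1)$.

### 5.1 One Box can Store Many Bits

Let $Q_r$ be the set of pairs $(y,y')$ of binary strings with $|y|+|y'|=r$. For $\alpha,\beta\in\{0,1\}^{r+1}$, put
$$\Gamma(\alpha,\beta)=\{(y,y')\in Q_r:\ y0\preceq\alpha,\ y'0\preceq\beta\}.$$

**Lemma 5.** *Every subset of $Q_r$ is a union of at most $2^{r+1}$ sets $\Gamma(\alpha,\beta)$.*

Since $|Q_r|=(r+1)2^r$, each set $\Gamma$ accounts for about $r/2$ arbitrary bits. This is a form of a lemma of Kupavskii, Mustafa and Pach [KMP16], which is lifted to four dimensions in [CKM18]. Appendix A.3 gives a proof.

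To turn these sets into boxes, we use two dictionary orders on binary strings. The order $\le_0$ puts 0 before 1, and $\le_1$ puts 1 before 0. In both, a string precedes its extensions. Then
$$y0\preceq\alpha\iff y0\le_0\alpha\ \text{ and }\ y0\le_1\alpha.\tag{7}$$

### 5.2 Constructing the Array

Put $m=\lceil\ell/d\rceil$ and $M=2dm$. Let $\Omega$ be the set of tuples of binary strings
$$\omega=(y_0,y_1,\dots,y_d,y'_1,\dots,y'_d)$$
of total length $M$ in which every string other than $y_0$ has length less than $m$. Thus $|\Omega|=m^{2d}2^M$.

For $i,j\in[d]$, an **$(i,j)$-fiber** is a class of tuples in $\Omega$ that agree outside $y_i$ and $y'_j$. The number $r=|y_i|+|y'_j|$ is constant on a fiber, so the fiber can be viewed as a subset of $Q_r$. For each $r\in\{0,\dots,2m-2\}$ there are $m^{2d-2}2^{M-r}$ fibers. Hence
$$\sum_{(i,j)\text{-fibers}}2^{r+2}\le\frac{8|\Omega|}m.\tag{8}$$
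In this way the same $2d$ strings support $d^2$ different applications of Lemma 5.

**The grid.** A **token** is a pair $(\xi,\omega)$ of a site and a tuple. Let $T$ be the number of tokens, and give each a distinct number $\iota\in[T]$. For every **copy** $\kappa=(\kappa_1,\kappa_2)\in[T]^2$, the token gets one voxel $\langle\kappa,\xi,\omega\rangle$. Its coordinates are the following sequences.

| Axis | Coordinate |
|---|---|
| 1 | $(\kappa_1,\ y_0,\ x^1_1,y_1,\dots,x^1_{d/2},y_{d/2},\ u,\ x^1_{d/2+1},y_{d/2+1},\dots,x^1_d,y_d)$ |
| 2 | $(\kappa_2,\ \bar x^1_d,y_d,\dots,\bar x^1_{d/2+1},y_{d/2+1},\ u',\ \bar x^1_{d/2},y_{d/2},\dots,\bar x^1_1,y_1)$ |
| 3 | $(x^2_1,y'_1,\dots,x^2_d,y'_d,\ \iota)$ |
| 4 | $(\bar x^2_d,y'_d,\dots,\bar x^2_1,y'_1)$ |
| $2h-1$, for $3\le h\le t$ | $(x^h_1,\dots,x^h_d)$ |
| $2h$, for $3\le h\le t$ | $(\bar x^h_d,\dots,\bar x^h_1)$ |

If $k$ is odd, the last axis has length one. Every other axis is the full product of the ranges of its entries, ordered lexicographically. A string entry $y$ is ordered by the position of $y0$ under $\le_0$ on axes 1 and 3, and under $\le_1$ on axes 2 and 4. The other entries have arbitrary fixed orders.

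By (3) and $dm=O(\ell)$, every axis has length $n^{O(1)}$. Also $T\ge2^M\ge n^2$. Therefore $\log N=\Theta(\ell)$.

**The entries.** For every $(\kappa,\omega)$, choose an independent uniform coloring $F_{\kappa,\omega}:V\to\{0,1\}$. This uses
$$H=T^2\,|\Omega|\,|V|$$
random bits. If $\xi$ is essential and all its active cells have the same color $\chi$ under $F_{\kappa,\omega}$, set $A\langle\kappa,\xi,\omega\rangle=4\chi$. Every other voxel of the grid gets the value 2. Finally, put $K=\lfloor\gamma H/2\rfloor$.

The construction takes polynomial time. Since $\varepsilon=3/2$, a box is valid exactly when it does not contain both a 0 and a 4.

### 5.3 A Satisfiable Formula Gives Few Boxes

**Lemma 6.** *If $z$ is regular and the formula is satisfiable, then $s(A)=O(H/(\rho m))$.*

*Proof.*

**Covering the voxels of essential sites:** Let $W$ be the hitting set of Lemma 4. Fix a copy $\kappa$ and a cell $c\in W$ of shape $\sigma$, and put $(i,j)=(\sigma_1,\sigma_2)$. Fix also an $(i,j)$-fiber and a color $\chi$.

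By Lemma 5, the tuples $\omega$ of the fiber with $F_{\kappa,\omega}(c)=\chi$ form a union of at most $2^{r+1}$ sets $\Gamma(\alpha,\beta)$. For each of these sets, define a box as follows.

- On axes 1 and 2, fix every entry before $y_i$. Require $y_i0\le_0\alpha$ on axis 1 and $y_i0\le_1\alpha$ on axis 2.
- On axes 3 and 4, fix every entry before $y'_j$. Require $y'_j0\le_0\beta$ on axis 3 and $y'_j0\le_1\beta$ on axis 4.
- On the other axes, fix the digits seen by $\sigma$.

The fixed entries are exactly those specified by $\kappa$, $c$ and the fiber. In particular, $u$ is fixed precisely when $\sigma$ is left, and $u'$ precisely when $\sigma$ is right. On each axis the conditions define an interval.

By (7), the box contains $\langle\kappa',\xi,\omega\rangle$ if and only if $\kappa'=\kappa$, $c_\sigma(\xi)=c$, the tuple $\omega$ lies in the fiber, and $(y_i,y'_j)\in\Gamma(\alpha,\beta)$. For such a voxel, $c$ is an active cell of $\xi$ with color $\chi$. Its value is thus $4\chi$ or 2. All voxels that belong to no token have value 2, so the box is valid.

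Since $W$ is hitting, these boxes cover all voxels of essential sites. By (8), their number is at most
$$T^2\cdot\frac{2|V|}\rho\cdot\frac{8|\Omega|}m=\frac{16H}{\rho m}.$$

**Covering the complement:** Because of the entry $\iota$, distinct tokens lie in distinct hyperplanes perpendicular to axis 3. The $T^2$ voxels of one token form a product set, with factors of sizes $T,T,1,\dots,1$.

Consider the hyperplane of a token whose site is essential. For each axis other than 3 and each maximal interval that misses the corresponding factor, take the slab of the hyperplane over that interval. These at most $2T+2k$ boxes cover exactly the rest of the hyperplane.

All remaining hyperplanes merge into at most $T+1$ boxes. In total we have $O(T^2)$ boxes, each containing only the value 2. Since $|V|\ge\rho$ and $|\Omega|\ge m$, this is $O(H/(\rho m))$. ∎

### 5.4 An Unsatisfiable Formula Gives No Short Codeword

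**Lemma 7.** *Let $z$ be regular and the formula unsatisfiable. Any fixed array $\hat A$ is a reconstruction of $A$ with probability at most $2^{-\gamma H}$ over the colorings.*

*Proof.* Fix $(\kappa,\omega)$. Let $\mathcal F$ be the family of colorings $F_{\kappa,\omega}$ for which $\hat A$ has error at most $3/2$ at all voxels $\langle\kappa,\xi,\omega\rangle$.

Suppose $\mathcal F$ shatters a set containing the hyperedge of an essential site $\xi$. Then one member of $\mathcal F$ gives $\langle\kappa,\xi,\omega\rangle$ the value 0, and another gives it the value 4. No number is within $3/2$ of both. So every set shattered by $\mathcal F$ is independent.

By Pajor's lemma and Lemma 4, $|\mathcal F|\le2^{(1-\gamma)|V|}$. The $T^2|\Omega|$ colorings are independent, so the probabilities multiply. ∎

*Proof of Theorem 2.* By Lemma 3, the table is regular with probability at least $0.99$. Fix a regular table.

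If the formula is satisfiable, Lemma 6 gives $B(A)=O(H\ell/(\rho m))=O(Hd/\rho)$. By (2),
$$\frac K{B(A)}=\Omega\Big(\frac{d^{t-1}}{\ell^\delta}\Big)=\Omega\big(\ell^{\theta_k-3\delta}\big).$$
Since $3\delta<\eta$ and $\log N=\Theta(\ell)$, this exceeds $(\log N)^{\theta_k-\eta}$ for large $n$.

If the formula is unsatisfiable, fix any decoder. It produces fewer than $2^K$ arrays from strings of length less than $K$. By Lemma 7, the probability that any of them is a reconstruction is at most $2^{-\gamma H/2}<0.01$. ∎

## 6 Finding the Boxes is Hard for $k=3$

We now show that an algorithm that outputs a box cover cannot match Theorem 1, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof of Theorem 3.* Use Section 4 with $t=1$ and $\delta=\min(\eta/4,1/10)$, and assume that $z$ is regular. Let $T$ now be the number of sites. For each copy $\kappa\in[T]^2$, place site number $\iota$ at the voxel with coordinates
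$$(\kappa_1,x_1,\dots,x_{d/2},u,x_{d/2+1},\dots,x_d),\qquad(\kappa_2,\bar x_d,\dots,\bar x_{d/2+1},u',\bar x_{d/2},\dots,\bar x_1),\qquad\iota.$$
Order the first two axes lexicographically. On these axes, insert an extra **separator** position between every two consecutive sequences.

For a prefix $w$, let $J(w)$ be the smallest interval containing all sequences that begin with $w$. A copy and a cell of shape $i$ determine a prefix $w$ ending at $x_i$ and a prefix $\bar w$ ending at $\bar x_i$. Call $J(w)\times J(\bar w)\times[T]$ their **prism**. The site voxels in it are exactly those of this copy that have this cell.

Give the value 4 to the voxels of essential sites. Each of these lies in the prism of an active cell. Give the value 0 to all voxels outside the prisms of active cells, and the value 2 to the rest. Let $\varepsilon=3/2$.

**Satisfiable case:** Take the prisms of the hitting set of Lemma 4 in every copy. They cover all the 4s and contain no 0. As in Lemma 6, the other voxels are covered by $O(T^2)$ boxes containing no 4. Thus $s(A)=O(T^2|V|/\rho)$.

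**Unsatisfiable case:** Take a valid box containing a 4, and shrink it to the bounding box of its 4s. Let $J$ be its side on axis 1.

There is a position $p_1\in J$ such that every $J(w)$ containing $p_1$ contains all of $J$. If $J$ is a single position, take that position. Otherwise, take a separator in $J$ whose two neighbors have the same longest common prefix as the endpoints of $J$. Choose $p_2$ on axis 2 in the same way.

A voxel of the box with first coordinates $p_1,p_2$ has a nonzero value. It therefore lies in the prism of an active cell, and that prism contains the whole shrunken box.

Assign one such prism to each box of a cover that contains a 4. In every copy, the assigned cells form a hitting set. By Lemma 4, $s(A)\ge\gamma T^2|V|$.

The gap between the two cases is $\Omega(\rho)=\Omega(\ell^{1/2-2\delta})$, and $\log N=O(\ell)$. An algorithm as in the statement would therefore decide 3-SAT with probability at least $0.99$. ∎

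## References

[BD97] P. Berman and B. DasGupta. Complexities of efficient solutions of rectilinear polygon cover problems. *Algorithmica* 17, 1997.

[BG95] H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14, 1995.

[BNS92] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.* 45, 1992.

[CG16] D. Conlon and W. T. Gowers. Combinatorial theorems in sparse random sets. *Ann. of Math.* 184, 2016.

[CGFS86] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43, 1986.

[CKM18] M. Csikós, A. Kupavskii and N. H. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.

[DGKR05] I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34, 2005.

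[DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.

[Gow10] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. Lond. Math. Soc.* 42, 2010.

[Hir22] S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022. ECCC TR22-119.

[KMP16] A. Kupavskii, N. H. Mustafa and J. Pach. New lower bounds for ε-nets. *SoCG*, 2016.

[KR03] V. S. A. Kumar and H. Ramesh. Covering rectilinear polygons with axis-parallel rectangles. *SIAM J. Comput.* 32, 2003.

[KRSV08] H. Kaplan, N. Rubin, M. Sharir and E. Verbin. Efficient colored orthogonal range counting. *SIAM J. Comput.* 38, 2008.

[LW86] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[MR10] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM* 57, 2010.

[Paj85] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, 1985.

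[PT13] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 2013.

[RTTV08] O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

[Sha59] C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*, 1959.

[Zha25] S. Zhang. Compression of voxelized vector field data by boxes is hard. arXiv:2510.20801, 2025.

## A Appendix

### A.1 The Form of Label Cover

*Proof of Proposition 1.* A projection game is a bipartite constraint system whose relations are graphs of functions. We use two results.

- By [MR10], there is a constant $c$ such that, for any $\epsilon_0=\epsilon_0(n)\le1/2$, 3-SAT reduces to projection games of size $n^{1+o(1)}\mathrm{poly}(1/\epsilon_0)$ with $\log|\Sigma|\le\epsilon_0^{-c}$. The value is 1 for satisfiable formulas and at most $\epsilon_0$ otherwise. The running time is polynomial in the size and in $|\Sigma|$.
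- By [DS14, Corollary 1.3], the $j$-fold parallel repetition of a projection game of value at most $\epsilon_0$ has value at most $(4\epsilon_0)^{j/4}$.

Take $\epsilon_0=\ell^{-\delta/c}$ and a sufficiently large constant $j$. Pad the alphabet to $\mathbb F_2^\lambda$ with labels that satisfy nothing.

To obtain uniform marginals, replace each vertex by one copy per incident edge. Both sides then have the same size. Let $\mu$ pick a uniform original edge and independent uniform copies of its endpoints. Satisfiability is preserved. The value does not increase, since each original vertex can take the label of a random one of its copies. ∎

### A.2 Regularity of a Random Table

*Proof of Lemma 3.* Call a test Boolean if its factors take values in $\{0,1\}$. These are the cylinder intersections of [BNS92], and there are at most $2^{2t\,b^{2t-1}}$ of them. Let $\mathcal K$ be the convex hull of the Boolean tests and their negatives. Rounding each factor at an independent uniform threshold shows that every test lies in $\mathcal K$.

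Write $\psi_+=\max(\psi,0)$. We claim that, with probability at least $0.99$,
$$\big|\,\mathbb E_P[(1_{z=\zeta}-1/|Z|)\,\psi_+]\,\big|\le\tau\qquad\text{for all }\zeta\in Z,\ \psi\in\mathcal K.\tag{9}$$

Let $j=\lceil4/\tau^2\rceil$. By sampling and a variance bound, every $\psi\in\mathcal K$ has $\mathbb E_P|\psi-\tilde\psi|\le j^{-1/2}\le\tau/2$ for some average $\tilde\psi$ of $j$ signed Boolean tests. So it suffices to prove (9), with $\tau/2$ in place of $\tau$, for these averages.

There are $\exp(O(\tau^{-2}b^{2t-1}))$ averages. For each average and each mark, Hoeffding's inequality bounds the failure probability by $2\exp(-\tau^2b^{2t}/2)$. Since $b\ge\tau^{-5}$ and $|Z|\le1/\tau$, a union bound proves the claim.

Assume (9). Tests are nonnegative, so $g\equiv1$ works for $Y=P$. For general $Y$ and any $\psi\in\mathcal K$, the choice $g=1_{\psi>0}$ gives
$$\mathbb E_P[(1_Y1_{z=\zeta}-g/|Z|)\,\psi]\le\mathbb E_P[(1_{z=\zeta}-1/|Z|)\,\psi_+]\le\tau.$$
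By the minimax theorem, a single $g:P\to[0,1]$ makes the left side at most $\tau$ for all $\psi\in\mathcal K$. Since $\mathcal K=-\mathcal K$, the same bound holds in absolute value. ∎

### A.3 Unions of Prefix Sets

*Proof of Lemma 5.* Let $Y\subseteq Q_r$, and let $\phi$ be 0 on $Y$ and 1 on the rest of $Q_r$. For each $\alpha\in\{0,1\}^{r+1}$, define $\beta=\beta(\alpha)$ by
$$\beta_j=\alpha_{r+2-j}\oplus\phi(\alpha_1\cdots\alpha_{r+1-j},\ \beta_1\cdots\beta_{j-1}),\qquad j=1,\dots,r+1.\tag{10}$$
We show that $Y=\bigcup_\alpha\Gamma(\alpha,\beta(\alpha))$.

If $(y,y')\in\Gamma(\alpha,\beta(\alpha))$, then (10) with $j=|y'|+1$ reads $0=0\oplus\phi(y,y')$. So $(y,y')\in Y$.

Conversely, let $(y,y')\in Y$. Begin $\alpha$ with $y0$, and for $i=|y'|,\dots,1$ put
$$\alpha_{r+2-i}=y'_i\oplus\phi(\alpha_1\cdots\alpha_{r+1-i},\ y'_1\cdots y'_{i-1}),$$
where $y'_i$ denotes bit $i$ of $y'$. By induction on $i$, equation (10) gives $\beta_i=y'_i$ for all $i\le|y'|$. It then gives $\beta_{|y'|+1}=0\oplus\phi(y,y')=0$. Hence $(y,y')\in\Gamma(\alpha,\beta(\alpha))$. ∎
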